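# The Price of Determinism in Online No-Substitution $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In no-substitution clustering, a point can become a center only at the moment it arrives. For $k=1$, arbitrary order and a known number of points $n$, Moshkovitz showed that one randomly placed center gives a constant approximation with probability $0.9$. Can the randomness, or the chance of failure, be removed? We show that neither can, and we find the exact price.

The best approximation factor of a deterministic algorithm with $m$ centers is $\Theta(\log^{(m-1)}n)$, an iterated logarithm. A constant factor therefore takes $\log^*n\pm O(1)$ centers. If failure probability $\delta$ is allowed, $n$ is replaced by $\min\{n,1/\delta\}$. With a single center, $\log_2\log^*n\pm O(1)$ random bits are necessary and sufficient.

For $k\ge2$ and data whose optimal clusters have at least $s\le n/(2k)$ points, the optimal deterministic number of centers is $\Theta\big(n(k+\log^*s)/(k+s)\big)$. For long streams with balanced clusters this is $\Theta(k^2+k\log^*n)$, whereas sampling uses $O(k\log k)$. All lower bounds hold on the real line.

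## 1 Introduction

Center-based clustering summarizes a dataset by a few of its members. In the *online no-substitution setting*, the members are seen one at a time, and each is accepted or rejected for good before the next is seen. Hess and Sabato (2020) give the example of enrolling a small, representative group of patients in a trial.

Moshkovitz (2021) determined, for constant $k$, how many centers a constant approximation requires in this setting. Under an arbitrary order, only one of her cases has an answer independent of $n$. If $k=1$ and $n$ is known, the algorithm can draw a random index in advance and take that point alone.

This algorithm uses about $\log_2 n$ random bits, is allowed to fail one time in ten, and needs the input to be independent of its decisions. The problem is only to find a point reasonably close to the mean, so one might expect two or three well-chosen centers to remove all three limitations. We show that no constant number of centers does. The first center gives a factor of order $n$, the second reduces it to $\log n$, the third to $\log\log n$, and so on. For larger $k$, the gap between deterministic and randomized algorithms becomes polynomial in $k$.

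### 1.1 The online framework

The input is a sequence $x_1,\dots,x_n$ in Euclidean space, in arbitrary order and possibly with repetitions. Write $d(x,y)=\|x-y\|^2$. The cost of a set $C$ of centers is
$$\mathrm{cost}(C)=\sum_{t=1}^n\min_{c\in C}d(x_t,c),$$
and the empty set has infinite cost. Let $\mathrm{opt}_k$ be the least cost of $k$ centers chosen from the input. The algorithm must decide whether to take $x_t$ before it sees $x_{t+1}$, and the cost is measured at the end.

### 1.2 Our contribution

The table gives the number of centers used for a constant approximation when $n$ is known.

| | Randomized, success probability $0.9$ | Deterministic (this paper) |
|---|---|---|
| $k=1$ | $1$ (Moshkovitz, 2021) | $\log^*n\pm O(1)$ |
| $k\ge2$, optimal clusters of size at least $s$, where $k\le s\le \frac n{2k}$ | $O(\frac ns\log k)$ (sampling) | $\Theta\big(\frac ns(k+\log^*s)\big)$ |

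**Centers, approximation and confidence.** For $k=1$ we find the best approximation factor for every number of centers and every failure probability, up to an absolute constant (Theorem 4).

**Random bits.** With $m$ centers and $b$ random bits, a constant approximation is possible exactly when $m2^b=\Omega(\log^*n)$ (Theorem 5). So the $\log_2n$ bits of the random index can be reduced to $\log_2\log^*n+O(1)$, and no further.

**Optimal bounds for every $k$.** Moshkovitz's $\Omega(n)$ lower bound for $k\ge2$ uses a cluster consisting of one point. We find how far a lower bound $s$ on the cluster sizes helps a deterministic algorithm. The answer is tight in $n$, $k$ and $s$ simultaneously, and the approximation factor does not depend on $k$ (Theorems 6 and 7).

**Adaptive inputs.** Our adversaries use only the past decisions of the algorithm. The deterministic lower bounds therefore also apply to randomized algorithms when the input can react to the centers taken.

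### 1.3 Related work

The closest work is Moshkovitz (2021). From it we take the model, the use of rapidly growing sequences, and the argument that a skipped point can be punished by padding the rest of the input. We know of no earlier superconstant lower bound for $k=1$ with known $n$. Nor do we know of an asymptotic separation between deterministic and randomized algorithms in this model.

For arbitrary order, the algorithms of Liberty et al. (2016) and Bhaskara and Ruwanpathirana (2020) take a number of centers that depends on the aspect ratio. Bhattacharjee and Moshkovitz (2021) replace the aspect ratio by a finer measure of the dataset. These algorithms are randomized, and their bounds contain a factor $\log n$. For random order, Hess et al. (2021) use $O(k\log^2(k/\delta))$ centers. Sampling under a minimum cluster size was studied by Meyerson et al. (2004). E. Cohen et al. (2026) study adaptive inputs for one particular algorithm, Meyerson's sketch.

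Kesselheim et al. (2015) and Hajiaghayi et al. (2021) ask how much randomness secretary problems need in the *arrival order*. Here the order is adversarial, and we count the algorithm's own bits. Azar et al. (2026) study the number of choices needed for minimization in the prophet setting, where the values are random. Acting at a random time against an arbitrary sequence also underlies the work of Drucker (2012) and Qiao and Valiant (2019).

Three of our tools have precedents. Claim 2 is the one-dimensional form of the potential argument for online leverage scores (M. Cohen et al., 2016). The anchors of Section 4.2 are an irrevocable, online version of density nets (Chan et al., 2006). They are placed by the smallest-majority-ball rule from robust estimation (see Hsu and Sabato, 2016).

## 2 Preliminaries

**Definition 1.** Let $a\ge1$, $m\ge1$ and $0\le\delta<1$. An *$(a,m,\delta)$-algorithm* has the following property on every fixed input: with probability at least $1-\delta$, it takes at most $m$ centers and their cost is at most $a\cdot\mathrm{opt}_k$.

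Exceeding the budget counts as a failure. We may therefore assume that the algorithm stops after its $m$-th center.

For $x\ge1$, let $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\ln\log^{(j)}x\}$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$. Then $\log^*x$ is the least $j$ with $\mathrm{tow}(j)\ge x$. It follows that
$$\log^{(j)}x\le y\quad\Longrightarrow\quad\log^*x\le j+\log^*y.\tag{1}$$

The only geometric fact used by our algorithms is
$$d(u,v)\le D\,\big(d(u,w)+d(w,v)\big),\tag{2}$$
which holds with $D=2$. Along a path of three steps, the factor is $D^2$.

## 3 The case of $k=1$

We first turn the problem into a game with numbers. Values $v_1,\dots,v_L\ge0$ arrive one by one, and a player who knows $L$ may pick each value as it arrives. Put $S_t=v_1+\dots+v_t$. A value is *$g$-good* if it is at most $gS_L/L$, that is, at most $g$ times the final average.

Since $S_t\le S_L$, the player can pick with confidence when $v_t$ is small compared with $S_t$. If no such value appears for a while, the sum grows quickly, and this improves the earlier picks.

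**Claim 2.** If $v_t>\theta S_t$ for all $t\in\{\tau+1,\dots,\tau+w\}$, then $S_{\tau+w}\ge e^{\theta w}S_\tau$.

To use the game for clustering, observe the first $\lceil n/2\rceil$ points and let $f$ be the one among them that serves them best as a single center. Then play on the values $d(x,f)$ of the remaining $L=\lfloor n/2\rfloor$ points. The case $n=1$ is trivial.

**Claim 3.** If the value of a point $y$ is $g$-good, with $g\ge1$, then $\mathrm{cost}(\{y\})\le28D^4g\cdot\mathrm{opt}_1$.

Both claims are proved in Appendix B.

### 3.1 Few centers

Suppose the player holds a $T$-good value. In a long window, either an $O(\log T)$-good value appears, or Claim 2 makes the old value $1$-good. Algorithm 1 repeats this step.

> **Algorithm 1: falling thresholds**
>
> Let $\lambda_j=\log^{(j)}\min\{L,1/\delta\}$. Decrease $m$ until $m=1$ or $\lambda_{m-1}\ge2$, and put $\lambda=\lambda_{m-1}$.
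>
> 1. Pick one of the first $\lceil L/2\rceil$ values: the first if $\lambda_0=L$, and a uniformly random one otherwise.
> 2. Follow these values by consecutive windows $W_1,\dots,W_{m-1}$, with $|W_j|=\lceil L\lambda/(8\lambda_j)\rceil$.
> 3. In $W_j$, pick the first value, if any, with $v_t\le T_jS_t/L$, where $T_j=32\lambda_j^2/\lambda$.

No algorithm makes asymptotically better use of its centers.

**Theorem 4.** Let $k=1$, let $n$ be known, and put $K=\min\{n,1/\delta\}$, with $K=n$ if $\delta=0$.

1. Every $(a,m,\delta)$-algorithm has $a\ge\frac1{96}\log^{(m-1)}K$, even on the real line.
2. There is an $(a,m,\delta)$-algorithm with $a=O(\log^{(m-1)}K)$. It is deterministic when $\delta=0$.

In particular, for every sufficiently large constant $a$, the optimal number of centers is $\log^*K\pm O(1)$.

For the lower bound, the adversary offers values that are about $T$ times $S_t/L$. Once one of them is picked, the adversary must keep the sum from growing by a factor of $T$. It can still offer values about $\frac12\ln T$ times $S_t/L$ for the rest of the game, since these multiply the sum by at most $\sqrt T$. Each pick therefore costs the adversary only one logarithm. The adversary also needs only a rough idea of when each pick occurred, which gives the dependence on $\delta$. The proof is in Appendix A.1.

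### 3.2 Few random bits

Keeping a random one of the picks of Algorithm 1 does not work, because only the last may be good. We need a short deterministic list of candidates, *most* of which are good.

We get such a list by reversing the order of the thresholds. Cut the input into blocks, and in each block raise the threshold until some value meets it. If a block reaches a high threshold, the sum has grown, and this repairs earlier candidates of the same level. Only the last few candidates of each level can be bad, and there are at most $\log^*L$ levels.

> **Algorithm 2: rising thresholds** (for $m2^b\ge20h$, where $h=\log^*L$)
>
> If $L\le10^6$, pick $v_1$ and stop. Otherwise let $\alpha_1=100$ and $\alpha_{j+1}=e^{\alpha_j/3}$, and let $H$ be the least index with $\alpha_H^3\ge L$.
>
> 1. Decrease $m$ and $b$ so that $N=m2^b$ lies in $[20h,40h]$.
> 2. Form $N$ consecutive blocks of length $B=\lfloor L/N\rfloor$. Begin each block with windows $1,\dots,H$, where window $j$ has length $\lceil B/\alpha_j\rceil$.
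> 3. A value in window $j$ *qualifies* if $v_t\le\alpha_j^3S_t/L$. The first qualifying value of a block is its *candidate*.
> 4. Before the game, split the blocks into $2^b$ groups of $m$ and choose one group uniformly. Pick the candidates of that group.

**Theorem 5.** Let $k=1$, let $n$ be known, and consider algorithms that use at most $b$ fair random bits.

1. Every $(a,m,\delta)$-algorithm has $m2^b>\log^*n-\log^*(96a)$.
2. If $m2^b\ge20\log^*n$, there is an $(O(1),m,0.1)$-algorithm.

The proof is in Appendix A.2.

## 4 The case of $k\ge2$

Call an input *$s$-large* if it has an optimal $k$-clustering in which every cluster has at least $s$ points. In this section the algorithm knows $k$ and $s$, and it has to be an approximation only on $s$-large inputs. We do not treat $k$ as a constant.

With randomness, the task is easy. Take each point independently with probability $\min\{1,\ln(30k)/s\}$. Then all clusters are hit with probability at least $29/30$. A uniform member of a cluster serves it at no more than twice its optimal cost in expectation (see Moshkovitz, 2021). By Markov's inequality, this gives a constant approximation with $O(\frac ns\log k)$ centers, with probability $0.9$.

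### 4.1 Lower bound

**Theorem 6.** Let $k\ge2$, $s\ge1$, $n\ge2ks$ and $a\ge1$. Every deterministic $a$-approximation algorithm for $s$-large inputs takes at least
$$\frac{n}{4(k+s)}\Big(k-1+\max\{0,\ \log^*s-\log^*(48a)\}\Big)$$
centers on some $s$-large input on the real line, even if it knows $n$.

The adversary builds a cluster of $s$ points, and it has $k-2$ spare clusters. It uses each spare cluster to waste one center: later it places $s$ copies of the chosen point, so that this point leaves the cluster being built. When the spare clusters run out, it plays the game of Section 3.

If the algorithm takes enough centers to survive, the copies are never placed. The adversary instead starts again at a much larger scale, where everything so far counts as one cluster and all the spare clusters are available again. The proof is in Appendix A.3.

### 4.2 Upper bound

The algorithm separates two tasks. It first marks dense regions by *anchors*. An anchor is a remembered point and need not be a center, so it can be chosen in hindsight. The algorithm then takes centers that approach each anchor. Both tasks use a size parameter $q$.

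> **Algorithm 3: anchors for size $q$**
>
> Once $q$ points have been seen, do the following after every arrival. For a seen point $y$, let $W(y)$ be its $q$ nearest seen points, including itself. Let $\rho(y)$ be the largest distance from $y$ to them.
>
> While some $y$ has $d(f,y)>9D^4\rho(y)$ for every anchor $f$:
>
> 1. For $x\in W(y)$, let $r(x)$ be the least radius of a closed ball around $x$ that contains more than $q/2$ points of $W(y)$.
> 2. Add a point of $W(y)$ that minimizes $r$ as a permanent anchor.

Let $\Lambda=21D$. Relative to an anchor $f$, the *scale* of a point $x$ is $z(x)=\lfloor\log_\Lambda d(x,f)\rfloor$. The next procedure moves to a lower scale only after seeing enough points there. Longer jumps require fewer points.

> **Algorithm 4: descent toward an anchor $f$, for size $q$**
>
> Let $h=k+1+\log^*q$ and $M=2h$. For each point $x$ that arrives after $f$ is created:
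>
> 1. If $d(x,f)=0$, take $x$ and halt.
> 2. If this procedure has taken nothing so far, take $x$.
> 3. Otherwise, let $y$ be the last point it took, and put $\Delta=z(y)-z(x)$. Let $w(x)$ be the number of points of scale $z(x)$ it has seen, including $x$. Take $x$ if $\Delta\ge3$ and $w(x)\ge q/(M\Delta^2)$.
> 4. Halt once $M+1$ points have been taken.

The full algorithm takes every point if $s<\max\{k,4\}$. Otherwise it runs Algorithm 3 for every power of two $q>s/8$, and starts a copy of Algorithm 4 at each new anchor.

**Theorem 7.** On every $s$-large input, this deterministic algorithm has cost $O(1)\cdot\mathrm{opt}_k$ and takes $O\big(n(k+\log^*s)/(k+s)\big)$ centers. The constants are absolute, and the algorithm does not need to know $n$.

For constant $a$, this matches Theorem 6. For example, if $s=\lfloor n/(2k)\rfloor$ and $n\ge2k^2$, the optimal deterministic number of centers is $\Theta(k^2+k\log^*n)$. The $\Omega(k^2)$ part holds for every finite approximation factor.

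The proof, in Appendix A.4, has two steps. The first shows that only $2n/q$ anchors are ever created for size $q$. The second shows that a descent either gets as close to its anchor as the cluster requires or uses its whole budget. In the latter case it has passed $k+1$ well-populated scales. The $k$ optimal centers miss one of these scales, so $\mathrm{opt}_k$ is large enough to pay for the remaining distance.

## 5 General cost function

The upper bounds use only that $d$ is nonnegative and symmetric, vanishes on the diagonal, and satisfies (2). They therefore hold for every such distance, with constants depending on $D$. This includes $k$-median in any metric space.

The lower bounds hold for $d(x,y)=|x-y|^p$ on the line, for every fixed $p\ge1$. In the proofs, replace squares and square roots of distances by $p$-th powers and $p$-th roots. The constants $16$ and $24$ become $4^p$ and $6\cdot2^p$, and the constants $48$ and $96$ scale with the latter.

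## 6 Conclusion

A single random center solves the case $k=1$ with known $n$, but no bounded number of deterministic centers does. We determined how the approximation factor depends on the number of centers and the failure probability, and how many random bits a constant factor needs. For $k\ge2$ and large clusters, we found the optimal deterministic number of centers. We did not optimize the constants. The trade-offs with failure probability and random bits remain open for $k\ge2$.

## Appendix A. Proofs of the main theorems

### A.1 Few centers, $k=1$

**The adversary.** Fix integers $1\le Q\le L$ and $m\ge1$, and put $\lambda_j=\log^{(j)}Q$. Assume that $\lambda_{m-1}\ge2$, so that $\lambda_j=e^{\lambda_{j+1}}$ for $j\le m-2$.

The adversary keeps a potential $P$, which starts at a positive number and increases by each value offered. It moves through stages $0,\dots,m$.

- Stage $j<m$ consists of rounds of $\lceil L/\lambda_j\rceil$ values. Each value equals $\lambda_j/(2L)$ times the potential just before it.
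- The next stage begins after a round in which the player picked a value.
- In stage $m$, all values are $0$.

The game stops after at most $L$ values, possibly in the middle of a round.

**Claim 8.** If the player makes at most $m$ picks, every picked value is at least $\lambda_{m-1}P/(6L)$, where $P$ is the final potential. Moreover, with initial potential $1$, the adversary can produce at most $Q$ sequences of length $L$ if $m=1$, and at most $Q^2$ if $m\ge2$.

*Proof.* Reaching stage $m$ uses all $m$ picks, so every pick is made in a stage $j<m$. Its value is $v=\lambda_jP'/(2L)$, where $P'$ is the potential just before it. A round has at most $2L/\lambda_j$ values. Hence the rest of the round, including $v$, multiplies the potential by at most $e$.

If $j=m-1$, the potential grows no further, and $Lv/P\ge\lambda_{m-1}/(2e)\ge\lambda_{m-1}/6$. If $j<m-1$, the later stages multiply the potential by at most
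$$\Big(1+\frac{\lambda_{j+1}}{2L}\Big)^L\le\sqrt{\lambda_j}.$$
In this case
$$\frac{Lv}{P}\ge\frac{\sqrt{\lambda_j}}{2e}\ge\frac{\ln\lambda_j}{6}\ge\frac{\lambda_{m-1}}6.$$

A sequence is determined by the number of rounds begun in each stage $j<m$. This number lies in $\{1,\dots,\lceil\lambda_j\rceil\}$, where we record $1$ for a stage that is never reached. Since $y(y+1)\le e^y$ for $y\ge2$, downward induction on $j$ gives
$$\prod_{j<i<m}\lceil\lambda_i\rceil\le\lambda_j.$$
The count follows because $\lambda_0=Q$. ∎

**Proof of Theorem 4(1).** Suppose that $96a<\log^{(m-1)}K$. Let $Q$ be the largest integer in $[1,n]$ that satisfies $Q<1/\delta$ if $m=1$, or $Q^2<1/\delta$ if $m\ge2$.

In the first case $K\le2Q$. In the second case $K\le4Q^2$, so $\log^{(1)}K\le4\log^{(1)}Q$. Since $\log^{(1)}(4y)\le4\log^{(1)}y$, the factor $4$ is preserved by further iterations. In both cases,
$$\lambda:=\log^{(m-1)}Q\ge\tfrac14\log^{(m-1)}K>24a.$$

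Fix the random choices of the algorithm. Run the adversary with $L=n$ and initial potential $1$, presenting each value $v_t$ as the point $\sqrt{v_t}$. By Claim 8 and Claim 11 (Appendix B), the algorithm's cost is at least
$$\lambda P/24>aP\ge a\cdot\mathrm{opt}_1.$$

So every outcome of the random choices fails on some member of one fixed family of inputs. By Claim 8, this family is finite and has fewer than $1/\delta$ members. On one of them the failure probability exceeds $\delta$, a contradiction. ∎

**Proof of Theorem 4(2).** We use the notation of Algorithm 1 and show that, with probability at least $1-\delta$, it picks a $32\lambda$-good value. If $m$ was decreased, then $\lambda<e^2$. Otherwise $\lambda\le\log^{(m-1)}K$. In either case Claim 3 then gives the theorem.

Put $T_0=2\lambda_0$. With probability at least $1-\delta$, the first pick is at most $T_0S_{\lceil L/2\rceil}/L$. This is certain when $\lambda_0=L$, and it follows from Markov's inequality otherwise. This settles the case $m=1$. For $m\ge2$, assume that this event holds.

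We first check that the windows fit. We have $\lambda_{j-1}\ge2\lambda_j$ for $1\le j<m$, and $\lambda_{m-2}\ge e^2>7$. Hence $L\ge7\cdot2^{m-2}\ge4m-2$, and the windows have total length at most $L/4+m-1\le\lfloor L/2\rfloor$.

We now show by induction that, at the last time $t$ of $W_j$, some pick is at most $T_jS_t/L$. If a value is picked in $W_j$, this holds because the sum never decreases. Otherwise, by Claim 2, the sum grows across $W_j$ by a factor of at least
$$e^{T_j|W_j|/L}\ge e^{4\lambda_j}=\lambda_{j-1}^4\ge T_{j-1}.$$
An earlier pick is then at most $S_t/L\le T_jS_t/L$. Finally, $T_{m-1}=32\lambda$. ∎

### A.2 Few random bits, $k=1$

**Proof of Theorem 5(1).** Simulate the algorithm on all $2^b$ random strings, and take a point whenever one of the runs does. On every input at least one run succeeds, and extra centers never increase the cost. This gives a deterministic $(a,m2^b,0)$-algorithm. By Theorem 4, $\log^{(m2^b-1)}n\le96a$, and (1) finishes the proof. ∎

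**Proof of Theorem 5(2).** By Claim 3, it suffices to show that Algorithm 2 picks a $10^6$-good value with probability at least $0.9$. Every value is $L$-good, so assume that $L>10^6$.

*The algorithm is well defined.* In step 1, if $m\ge20h$, use $m=20h$ and $b=0$. Otherwise use the least $b$ with $m2^b\ge20h$.

We have $\alpha_1/6\ge e$ and $\alpha_{j+1}/6\ge e^{\alpha_j/6}$. Thus $\alpha_j\ge\mathrm{tow}(j)$, and so $H\le h$. Also $\sum_j1/\alpha_j\le0.02$. Since $L>10^6$ and $h\le\log_2L$, we have $L\ge160h^2$. Therefore $B\ge L/(2N)\ge2h$, and the windows of a block have total length at most $0.02B+H\le B$.

Every value in window $H$ qualifies, so every block has a candidate. Call the index of its window the *level* of the block. Candidates and levels do not depend on the random bits.

*Most candidates are good.* A candidate of level $1$ is $10^6$-good. In a block of level $j+1$, no value in window $j$ qualified. By Claim 2, the sum grew across this window by a factor of at least
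$$\exp\Big(\frac{\alpha_j^3}{L}\cdot\frac{B}{\alpha_j}\Big)\ge\exp\Big(\frac{\alpha_j^2}{2N}\Big).$$

Let $v_t$ be a candidate of level $j+1$ that is followed by $r$ further blocks of that level. Since $\alpha_{j+1}^3=e^{\alpha_j}$,
$$v_t\le e^{\alpha_j}\frac{S_t}L\le\exp\Big(\alpha_j-\frac{r\alpha_j^2}{2N}\Big)\frac{S_L}L.$$
So $v_t$ is $1$-good unless $r<2N/\alpha_j$. The number of candidates that are not $10^6$-good is therefore at most
$$\sum_{j<H}\Big(1+\frac{2N}{\alpha_j}\Big)\le h+0.04N\le0.09N.$$
At most a $0.09$ fraction of the groups can consist entirely of such candidates. ∎

### A.3 Lower bound, $k\ge2$

**Proof of Theorem 6.** Put $m=\max\{0,\log^*s-\log^*(48a)\}$. If $m\ge1$, then (1) gives $\lambda:=\log^{(m-1)}s>48a$. Define
$$\mu_{k-2}=1,\qquad\mu_i=16a(1+\mu_{i+1})^{s+1}\quad(i=k-3,\dots,0).$$

*One phase.* Choose $\rho\ge1$ so that all earlier points lie in $[0,\rho]$. Put
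$$\sigma^2=n\rho^2,\qquad\beta=\rho+4\sigma\sqrt{a(1+\mu_0)^s}.$$
A value $v$ is presented as the point $\beta+\sigma\sqrt v$. Each point of the phase is classified as *ordinary* or as a *decoy*. A potential starts at $1$ and increases by the value of each ordinary point. The phase ends when there are $s$ ordinary points.

- While there are $i<k-2$ decoys, offer $\mu_i$ times the current potential. The point is a decoy if the algorithm takes it, and is ordinary otherwise.
- Once there are $k-2$ decoys, all further points are ordinary. Their values come from the adversary of Appendix A.1 with $L=Q=s$ and parameter $m$, started at the current potential. If $m=0$, these values are all $0$.

Let $P\ge1$ be the potential at the end of the phase. A value offered when there are $i$ decoys is at most $\mu_i$ times the current potential, and the $\mu_i$ decrease. In particular, $P\le(1+\mu_0)^s$.

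Consider a decoy of value $u=\mu_iP'$, where $P'$ is the potential when it was offered. Then $P\le(1+\mu_{i+1})^sP'$, and every later decoy has value at most $\mu_{i+1}P$. Consequently,
$$P\text{ and the values of all later decoys are at most }u/(16a).\tag{3}$$

*Completing the input.* Suppose at least $(k-1)s$ positions remain after the phase. The adversary could finish as follows.

1. Add $s$ copies of each decoy.
2. If there are fewer than $k-2$ decoys, make up the difference with new locations, sufficiently far from each other and from all other points. Add $s$ copies of each.
3. Fill the remaining positions, of which there are at least $s$, with copies of $0$.

The completed input has $k$ groups: the earlier points together with the zeros, the ordinary points of this phase, and $k-2$ groups of identical points. Each group has at least $s$ points. Place centers at $0$, at the smallest ordinary point, and at the other $k-2$ locations. This shows that
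$$\mathrm{opt}_k\le n\rho^2+\sigma^2P\le2\sigma^2P.$$

Within a group, $d\le\sigma^2P$. Between groups, (3) and the choice of $\beta$ give $d>2a\sigma^2P\ge a\cdot\mathrm{opt}_k$. An optimal solution thus has one center in each group, and its clusters are exactly the groups. So the completed input is $s$-large.

*Centers taken in the phase.* On the completed input, an $a$-approximation must serve every ordinary point by an ordinary center. In particular, it takes an ordinary point. This is possible only after it has taken $k-2$ decoys.

Suppose that $m\ge1$ and it takes at most $m$ ordinary points. By Claim 8, all their values are at least $\lambda P/(6s)$. By Claim 11, after translating and scaling, the ordinary points then cost at least
$$\sigma^2\lambda P/24>2a\sigma^2P\ge a\cdot\mathrm{opt}_k,$$
a contradiction. Hence the algorithm takes at least $(k-2)+(m+1)$ centers in the phase. It makes these decisions before it learns whether the adversary will complete the input or start another phase.

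*Counting phases.* A phase has at most $s+k-2$ points. The adversary can therefore play
$$J=\Big\lfloor\frac{n-(k-1)s}{s+k-2}\Big\rfloor$$
phases and then complete the input. The numerator is at least $n/2$, and the denominator is at most $ks\le n/2$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $J\ge n/(4(k+s))$. ∎

### A.4 Upper bound, $k\ge2$

Throughout, repeated points are treated as distinct elements of a set.

**Lemma 9.** Algorithm 3 creates at most $2n/q$ anchors. Moreover, if $q$ seen points lie within distance $\rho$ of a point $c$, then after the update some anchor $f$ has $d(f,c)\le19D^6\rho$.

*Proof.* For the second statement, let $y$ be one of the $q$ points. Then $\rho(y)\le2D\rho$, so some anchor has $d(f,y)\le18D^5\rho$. Now apply (2).

For the count, number the anchors $f_1,f_2,\dots$ in order of creation. Let $y_i$, $W_i$ and $\rho_i$ be the point, set and radius that caused $f_i$ to be added. Then $d(f_i,y_i)\le\rho_i$, and
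$$d(f_i,y_j)>9D^4\rho_j\qquad\text{for }i<j.\tag{4}$$

Process the sets $W_i$ in *reverse* order, maintaining a family of disjoint sets. At step $i$, merge $W_i$ with all members of the family that it meets, and give the result the label $i$. We show by induction that a set with label $j$ lies within distance $3D^2\rho_j$ of $y_j$.

Let $U$ have label $j>i$, and let $x\in U\cap W_i$. By (4) and the path $f_i,y_i,x,y_j$,
$$9D^4\rho_j<D^2(2\rho_i+3D^2\rho_j),$$
so $3D^2\rho_j<\rho_i$. For $u\in U$, the path $u,y_j,x,y_i$ now gives $d(u,y_i)\le3D^2\rho_i$. This completes the induction.

Next, $|U\cap W_i|\le q/2$. Suppose otherwise, and let $r$ be the radius function used when $f_i$ was chosen. The diameter of $U$ is at most $6D^3\rho_j$, so $r(f_i)\le r(x)\le6D^3\rho_j$. The ball of radius $r(f_i)$ around $f_i$ and the set $U$ each contain a majority of $W_i$, so they share a point. Hence
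$$d(f_i,y_j)\le D(6D^3+3D^2)\rho_j\le9D^4\rho_j,$$
which contradicts (4).

Finally, consider $\Psi=\sum_U(|U|-q/2)$, summed over the family. There are three cases at step $i$.

- If $W_i$ meets no member, a new set of size $q$ is added.
- If it meets one member, that member gains at least $q/2$ points.
- If it meets two or more, the number of members drops and no point is lost.

In each case $\Psi$ increases by at least $q/2$. Since $\Psi\le n$, there are at most $2n/q$ steps. ∎

**Lemma 10.** Suppose at least $q$ points within distance $\rho$ of $f$ arrive after $f$ is created. Then Algorithm 4 takes a point $y$ with
$$d(y,f)\le\Lambda^3\max\Big\{\rho,\ \frac{\mathrm{opt}_k}{kq}\Big\}.$$

*Proof.* If the procedure halts at step 1, there is nothing to prove. Two cases remain.

*The procedure never halts.* Fix its most recent center and a gap $\Delta\ge3$. The points rejected with this center and gap have distinct positive counts $w(x)<q/(M\Delta^2)$. There are at most $M$ choices of the most recent center. So the total number of points rejected with a gap of at least $3$ is at most
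$$M\sum_{\Delta\ge3}\frac q{M\Delta^2}<q.$$
One of the $q$ given points, say $x$, is therefore either taken or has gap at most $2$. In the second case, the most recent center $y$ satisfies $d(y,f)<\Lambda^{z(x)+3}\le\Lambda^3\rho$.

*The procedure takes $M+1$ points $y_0,\dots,y_M$.* Write $z_i=z(y_i)$, $\Delta_i=z_{i-1}-z_i$ and $R_i=z_i-z_M$. For $i\ge1$, the number $w_i$ of input points of scale $z_i$ satisfies
$$w_i\ge\max\{1,\ q/(M\Delta_i^2)\}.$$
Call an index $i\in\{1,\dots,h\}$ *heavy* if $w_i\Lambda^{R_i}\ge kq$, and *light* otherwise.

For these indices, $R_i\ge3(M-i)\ge3h$, so $e^{R_i}\ge2h^2\ge kM$. Since $\Lambda\ge e^3$, we get $\Lambda^{R_i}\ge kMe^{2R_i}$. For a light index, the two lower bounds on $w_i$ then give
$$R_i<q\qquad\text{and}\qquad R_{i-1}\ge\Delta_i>e^{R_i}.$$

List the light indices in decreasing order. By the second inequality, the $t$-th of them has $R_i\ge\mathrm{tow}(t-1)$. By the first, $t\le\log^*q$. Thus at least $h-\log^*q=k+1$ indices are heavy.

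The sets $\{z_i-1,z_i,z_i+1\}$ are pairwise disjoint. So for some heavy $i$, none of the $k$ optimal centers has its scale in this set. Every point $x$ of scale $z_i$ is then at distance at least $\Lambda^{z_i-1}$ from every optimal center $c$. Indeed, if $d(x,c)<\Lambda^{z_i-1}$, then (2) gives
$$\Lambda^{z_i-1}\le\frac{\Lambda^{z_i}}D-\Lambda^{z_i-1}\le d(c,f)\le D(\Lambda^{z_i-1}+\Lambda^{z_i+1})<\Lambda^{z_i+2},$$
which puts the scale of $c$ in the excluded set. We conclude that
$$\mathrm{opt}_k\ge w_i\Lambda^{z_i-1}\ge kq\,\Lambda^{z_M-1}\ge\frac{kq}{\Lambda^2}\,d(y_M,f).\qquad∎$$

**Proof of Theorem 7.** If $s<\max\{k,4\}$, taking all $n$ points satisfies both bounds. Assume from now on that $s\ge\max\{k,4\}$.

*Number of centers.* The sizes used are $q=2^iq_0$ for $i\ge0$, where $s/8<q_0\le s/4$. They satisfy $\log^*q\le\log^*s+i$. By Lemma 9, the number of centers is at most
$$\sum_{i\ge0}\frac{16n}{2^is}\,(2k+3+2\log^*s+2i)=O\Big(\frac ns(k+\log^*s)\Big).$$
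This is the claimed bound, because $s\ge k$.

*Cost.* Let $A$ be an optimal cluster with center $c$ and $|A|\ge s$. Put $E_A=\sum_{x\in A}d(x,c)$ and $\rho=2E_A/|A|$. Let $q$ be the power of two with $|A|/8<q\le|A|/4$. It is one of the sizes used by the algorithm.

At least $|A|/2\ge2q$ points of $A$ lie within distance $\rho$ of $c$. After the first $q$ of them arrive, Lemma 9 provides an anchor $f$ with $d(f,c)\le19D^6\rho$. At least $q$ of them arrive later, and each is within distance $20D^7\rho$ of $f$. By Lemma 10, the algorithm takes a center $y$ with
$$d(y,f)=O\Big(\rho+\frac{\mathrm{opt}_k}{kq}\Big).$$

Using the path $x,c,f,y$ and $|A|<8q$, we obtain
$$\sum_{x\in A}d(x,y)\le D^2\big(E_A+|A|\,d(c,f)+|A|\,d(f,y)\big)=O\Big(E_A+\frac{\mathrm{opt}_k}k\Big).$$
Summing over the $k$ clusters gives $O(\mathrm{opt}_k)$, with a constant that depends only on $D$. ∎

## Appendix B. Auxiliary claims

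**Proof of Claim 2.** For each $t$ in the interval, $S_{t-1}=S_t-v_t\le(1-\theta)S_t\le e^{-\theta}S_t$. Chaining these $w$ inequalities gives the claim. ∎

**Proof of Claim 3.** Let $c$ be an optimal center, and let $c'$ be the point of the first half that is closest to $c$. Every $x$ in the first half has $d(x,c')\le2D\,d(x,c)$. Hence $f$ serves the first half at cost at most $2D\,\mathrm{opt}_1$.

Summing $d(c,f)\le D(d(c,x)+d(x,f))$ over the first half gives
$$n\,d(c,f)\le2D(1+2D)\,\mathrm{opt}_1\le6D^2\,\mathrm{opt}_1.$$
Therefore
$$\mathrm{cost}(\{f\})\le D\big(\mathrm{opt}_1+n\,d(c,f)\big)\le7D^3\,\mathrm{opt}_1.$$

Since $n\le3L$ and $S_L\le\mathrm{cost}(\{f\})$, we have $n\,d(y,f)\le3g\,\mathrm{cost}(\{f\})$. Thus
$$\mathrm{cost}(\{y\})\le D(1+3g)\,\mathrm{cost}(\{f\})\le28D^4g\cdot\mathrm{opt}_1.\qquad∎$$

**Claim 11.** Consider the points $\sqrt{v_1},\dots,\sqrt{v_L}$ on the line, where $\sum_tv_t\le P$. The smallest of them, used as a single center, has cost at most $P$. If $\lambda\ge24$ and every center is at least $y=\sqrt{\lambda P/(6L)}$, then the cost is at least $\lambda P/24$.

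*Proof.* The first statement holds because the point $\sqrt{v_t}$ is at Euclidean distance at most $\sqrt{v_t}$ from the smallest point.

For the second, put $u_t=\max\{0,y-\sqrt{v_t}\}$. The cost is at least $\|u\|_2^2$. Since $y\le u_t+\sqrt{v_t}$ for every $t$, Minkowski's inequality gives
$$\|u\|_2\ge\sqrt L\,y-\sqrt P=\big(\sqrt{\lambda/6}-1\big)\sqrt P\ge\tfrac12\sqrt{\lambda P/6}.\qquad∎$$
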